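# Asset Selection from Correlations and Ranks: A Sharp Diversification Law without the Blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select a few assets using only their correlations and their ranking by volatility or by Sharpe ratio. For every correlation matrix and every ranking, there are $K$ assets that match each long-only portfolio of the whole universe, whatever the values behind the ranking, up to an excess variance of $O(1/\log K)$ per unit of squared average volatility. The bound is independent of the size of the universe, and its order is optimal. When correlations and scores are nonnegative, $K$ assets selected from the ranking retain a universal fraction of the best long-only $K$-asset Sharpe ratio. Both are existence results. In the nonnegative case, a one-pass procedure loses a factor $O(\sqrt{\log K})$. In contrast, there are markets in which every clustering with $K$ clusters formed without the ranking gives almost no diversification when the top asset of each cluster is selected.

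## 1. Introduction

An investor who follows Markowitz (1952) but can hold only a few stocks has two decisions to make: which stocks to hold, and how much of each. A common way to make the first decision is to cluster the stocks by correlation and keep the most attractive member of each cluster.

Tang, Xu and Zhou (2022) give this practice a theoretical basis. In their correlation blockmodel, assets in a cluster have identical correlations with all other assets. Their Theorem 2 says that the least volatile members of the clusters then form the best long-only minimum variance portfolio among those with one asset per cluster.

That rule uses the *order* of the volatilities and never their values. This is a real advantage. A selection is kept for months while volatility levels move. Expected returns are notoriously hard to estimate (Merton, 1980), and views about them often take the form of a sort (Almgren and Chriss, 2006). The guarantee, however, rests on an exact block structure, and it compares only with other one-per-cluster portfolios. This leads to the following question.

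> *In an arbitrary market, do the correlations and a ranking determine a set of assets, of size independent of the universe, that diversifies almost as well as the whole universe?*

Existing results do not answer it. Bunea et al. (2020) and Tang, Xu and Zhou (2022) recover clusters under an exact or approximate blockmodel with a separation condition. Maurey's sampling argument (Pisier, 1981) and the no-dimension Carathéodory theorems (Adiprasito et al., 2020) need no model, but the assets they select depend on the portfolio to be approximated. Volumetric spanners (see Bhaskara et al., 2023) serve a whole linear family of objectives, but their size grows with its dimension, and the scores consistent with a ranking form a cone of full dimension. Regularity lemmas for covariance structures (Boedihardjo et al., 2023; Jain et al., 2023) control averaged errors, which do not bound the risk of a concentrated portfolio.

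This paper makes three contributions.

First, we answer the question affirmatively and find the exact order of the error. For every correlation matrix, $K$ assets suffice for a normalized excess variance of $O(1/\log K)$ against all long-only portfolios (Theorem 1). This order cannot be improved, even with positive correlations and volatilities within a factor of two (Theorem 2). The sharp form of the result concerns the $3/2$ power of risk.

Second, when correlations and scores are nonnegative, we show that the ranking suffices to come within a constant factor of the best $K$-asset portfolio, using no extra assets (Theorem 3).

Third, we show that the ranking must be used when the clusters are formed. For clusters built from correlations alone, the top assets of the clusters can be almost no better than a single stock (Theorem 4).

Several tools are borrowed. Choosing a conditioning that balances variance against entropy is the idea behind correlation rounding (Raghavendra and Tan, 2012; Eldan, 2020). The lower bound uses the standard dyadic factorization of the order relation, whose logarithmic cost goes back to Kwapień and Pełczyński (1970). The acceptance argument in Theorem 3 resembles the analysis of online load balancing by Awerbuch et al. (1995). The main new ingredient is Lemma 1, a regularity lemma that respects an order.

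Section 2 describes the setting and states the results. Section 3 concludes. The proofs are in the Appendix.

## 2. Rank-based selection and main results

We use the following notation.

- $[d]=\{1,\dots,d\}$, and $|x|$ is the Euclidean norm of a vector $x$.
- $\Delta$ is the set of probability vectors on $[d]$, and $\Delta_S$ consists of those supported on $S$.
- For an event $A$ of positive probability, $\mathbb E_A$ is the conditional expectation and $\operatorname{Var}_A(y)=\mathbb E_A|y-\mathbb E_Ay|^2$.
- Logarithms are natural unless a base is shown.

### 2.1. Model setup

There are $d$ assets with excess returns $X_i$, means $\mu_i$, volatilities $\sigma_i>0$ and an arbitrary correlation matrix $\boldsymbol\rho$. A nonzero long-only position $w\ge0$ has *risk weights* $u\in\Delta$, given by $u_i=w_i\sigma_i/\sigma^\top w$. Put
$$\|u\|:=\sqrt{u^\top\boldsymbol\rho u}\in[0,1],\qquad\text{so that}\qquad \operatorname{Var}(w^\top X)=(\sigma^\top w)^2\|u\|^2 .$$
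Thus $\|u\|$ is the share of the weighted average volatility that remains after diversification.

The assets are numbered from best to worst. A score vector $s\in\mathbb R^d$ is *consistent* if $s_1\ge\dots\ge s_d$. Two scores are of main interest.

- If $s_i=\mu_i/\sigma_i$, then $s^\top u/\|u\|$ is the Sharpe ratio of the portfolio.
- If $s_i=1/\sigma_i$, then the fully invested portfolio with risk weights $u$ has $\sigma^\top w=1/s^\top u$ and variance $\|u\|^2/(s^\top u)^2$.

We write $V(S)=\min_{w\in\Delta_S}\operatorname{Var}(w^\top X)$.

For $u,v\in\Delta$, write $v\succeq u$ if $\sum_{i\le t}v_i\ge\sum_{i\le t}u_i$ for all $t$. By summation by parts, this is equivalent to $s^\top v\ge s^\top u$ for every consistent $s$.

In a blockmodel, suppose that $u$ holds one asset per cluster. Moving each weight to the top asset of its cluster gives $v\succeq u$ with $\|v\|=\|u\|$. This is the mechanism behind Theorem 2 of Tang, Xu and Zhou (2022), and it is the property that we extend.

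### 2.2. The diversification law

**Theorem 1.** *There is a numerical constant $C$ with the following property. For every $d$, every $d\times d$ correlation matrix and every integer $K\ge2$, there is a set $S\subset[d]$ with $|S|\le K$ such that, for each $u\in\Delta$, some $v\in\Delta_S$ satisfies*
$$v\succeq u\qquad\text{and}\qquad \|v\|^{3/2}\le\|u\|^{3/2}+\frac{C}{\log K}. \tag{1}$$

The proof is in Appendix A.1. Since $t\mapsto t^{4/3}$ is $\frac43$-Lipschitz on $[0,1]$ and $t\mapsto t^{2/3}$ is subadditive, (1) gives
$$\|v\|^2\le\|u\|^2+\varepsilon_K,\qquad \|v\|\le\|u\|+\varepsilon_K^{2/3},\qquad\text{where }\ \varepsilon_K:=\frac{4C}{3\log K}. \tag{2}$$
Applying (2) to the two scores of Section 2.1 yields the following.

**Corollary 1.** *Let $S$ be the set in Theorem 1.*

1. *For all volatilities $\sigma_1\le\dots\le\sigma_d$ and all $w\in\Delta$,*
$$V(S)\le\operatorname{Var}(w^\top X)+\varepsilon_K(\sigma^\top w)^2 .$$
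2. *Suppose that $\mu_1/\sigma_1\ge\dots\ge\mu_d/\sigma_d$. For every $w\ge0$ there is $w'\ge0$ supported on $S$ such that $\sigma^\top w'=\sigma^\top w$, $\mu^\top w'\ge\mu^\top w$, and*
$$\operatorname{Var}(w'^\top X)\le\operatorname{Var}(w^\top X)+\varepsilon_K(\sigma^\top w)^2 .$$

In the second statement, any difference in invested capital is lent or borrowed at the riskless rate.

No separation condition is needed when $\boldsymbol\rho$ is estimated. Suppose that $S$ is chosen from a correlation matrix $\widehat{\boldsymbol\rho}$ with $\max_{i,j}|\widehat\rho_{ij}-\rho_{ij}|\le\tau$. The two quadratic forms differ by at most $\tau$ on $\Delta$. Hence Corollary 1 holds for the true market with $\varepsilon_K+2\tau$ in place of $\varepsilon_K$.

The next theorem shows that (1) is optimal at each risk level in $[0,1/2]$. In particular, both orders in (2) are optimal.

**Theorem 2.** *There is a numerical constant $c_0>0$ such that the following hold for every integer $K\ge2$.*

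1. *For every $b\in[0,1/2]$ and $\kappa>0$, there is a nonsingular correlation matrix with this property. For each $S$ with $|S|\le K$, there is $u\in\Delta$ with $b\le\|u\|\le b+\kappa$ such that every $v\in\Delta_S$ with $v\succeq u$ satisfies*
$$\|v\|^{3/2}\ge\|u\|^{3/2}+\frac{c_0}{\log K}.$$
2. *There is a nonsingular correlation matrix with positive entries such that, for each nonempty $S$ with $|S|\le K$, some volatilities $1\le\sigma_1\le\dots\le\sigma_d\le2$ give*
$$V(S)\ge V([d])+\frac{c_0}{\log K}.$$

The proof is in Appendix A.2.

For comparison, suppose that the volatilities are known at the selection stage. Let $v$ be the empirical distribution of $K$ independent draws from the optimal risk weights $u$. Then $\mathbb E\|v\|^2\le\|u\|^2+1/K$ and $\mathbb E(s^\top v)^2\ge(s^\top u)^2$, so some realization has normalized excess variance at most $1/K$. Thus an excess variance of $\varepsilon$ costs $O(1/\varepsilon)$ assets given the values. Given only the ranks, its worst-case cost is $e^{\Theta(1/\varepsilon)}$ assets.

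### 2.3. Nonnegative correlations and the SCAN procedure

The exponential cost disappears if correlations are nonnegative and a constant factor is tolerated. For $s\ge0$, define
$$\operatorname{SR}(T):=\max_{u\in\Delta_T}\frac{s^\top u}{\|u\|},\qquad \operatorname{SR}(\emptyset):=0 .$$
When $s_i=1/\sigma_i$, we have $V(T)=\operatorname{SR}(T)^{-2}$.

> **Procedure 1: SCAN$(\boldsymbol\rho,K)$.**
> Start with $S=\emptyset$. For $i=1,\dots,d$, add $i$ to $S$ if $|S|<K$ and $\sum_{j\in S}\rho_{ij}<1$. Return $S$.

**Theorem 3.** *Suppose that all entries of $\boldsymbol\rho$ are nonnegative, and let $K\ge1$ be an integer.*

1. *There is a set $S$ with $|S|\le K$ such that, for every consistent $s\ge0$,*
$$\max_{|T|\le K}\operatorname{SR}(T)\le550\operatorname{SR}(S).$$
2. *SCAN uses $O(dK)$ arithmetic operations. Its output $S$ satisfies, for every consistent $s\ge0$,*
$$\max_{|T|\le K}\operatorname{SR}(T)\le\sqrt{18\log_2(2K)}\,\operatorname{SR}(S).$$

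The proof is in Appendix A.3. We have not optimized the constants.

### 2.4. Clustering without the ranking

A *leader set* of a partition consists of one asset of highest score from each cluster. Any set $S$ containing asset 1 is a leader set: cut the ranked list just before each element of $S$. So Theorem 1 is a guarantee for the rule of Tang, Xu and Zhou, applied to clusters that depend on the ranking. That dependence is necessary.

**Theorem 4.** *Let $K,k\ge2$ be integers and let $\eta\in(0,1)$. There is a correlation matrix with nonnegative entries, of size polynomial in $K$ for fixed $k$ and $\eta$, with the following property. For every probability distribution on partitions into at most $K$ clusters, there is a score vector $s\in(0,1]^d$, not necessarily ordered, with $\max_is_i=1$ such that:*

1. *some set $T$ of $k$ assets has $\operatorname{SR}(T)\ge(1-\eta)\sqrt k$;*
2. *with probability at least $1-\eta$, every leader set $S$ has $\operatorname{SR}(S)\le1+\eta$.*

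The proof is in Appendix A.4. The gap is essentially the largest possible, since the top asset alone attains $1$ and no $k$ assets exceed $\sqrt k$. The theorem covers every method that forms at most $K$ clusters from standardized returns. This includes ACC, $k$-medoids and hierarchical clustering.

## 3. Conclusion

Selection from ranks does not require a blockmodel. In every market, $K$ assets match all long-only portfolios up to a normalized excess variance of order $1/\log K$, and this order is exact in the worst case. What the blockmodel provides is the ability to form the clusters before seeing the ranking, which is impossible in general.

Two questions remain. Our proof of Theorem 1 gives a large constant and no efficient algorithm, and it would be useful to attain (1) in time polynomial in $d$ and $K$. The best constant in the first part of Theorem 3 is also unknown.

## Appendix A. Proofs of theoretical results

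Fix unit vectors $x_1,\dots,x_d$ in a Euclidean space with $\langle x_i,x_j\rangle=\rho_{ij}$. Write $x(u)=\sum_iu_ix_i$, so that $\|u\|=|x(u)|$.

### A.1. Proof of Theorem 1

If a set $S$ fails (1), the failure is certified by a vector $m$ and a consistent score $s$ with $s_j\le\langle m,x_j\rangle$ on $S$. We show that under any distribution of certificates, some asset violates this inequality by an expected amount that does not depend on $d$. A separation argument and random sampling then produce a set that admits no certificate.

**Lemma 1.** *Let $(m,s,u)$ be a random triple with finitely many values on a nonatomic probability space, where $|m|\le1$, $s\in[-1,1]^d$ is consistent and $u\in\Delta$. Put*
$$\eta:=\max_{i\in[d]}\mathbb E\,(s_i-\langle m,x_i\rangle)_+ .$$
*Let $c,R>0$. Let $A$ be an event of positive probability on which $\max_i|s_i|\le c$, and suppose that $\operatorname{Var}_A(m)\le R$. Let $r\ge1$ be an integer and $\delta=c/r$. Then there is an event $B\subset A$ of positive probability such that*
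$$\log\frac{\mathbb P(A)}{\mathbb P(B)}\le3r+\frac{3\sqrt{Rr}}{\delta} \tag{3}$$
*and*
$$\mathbb E_B[s^\top u]-\langle\mathbb E_Bm,\mathbb E_Bx(u)\rangle\le8\delta+5\sqrt{\eta/\mathbb P(B)} . \tag{4}$$

*Proof.* Cut $u$ into $r$ consecutive pieces of equal mass, splitting a coordinate if necessary. This gives $u=\frac1r\sum_{a=1}^ru^a$ with $u^a\in\Delta$. Let $t_a$ be the largest index in the support of $u^a$, and let $t_0=1$. Put $z_a=x(u^a)$ and $h_a=s_{t_a}$. The support of $u^a$ lies in $[t_{a-1},t_a]$. Hence, on $A$,
$$x(u)=\frac1r\sum_{a=1}^rz_a,\qquad s^\top u\le\frac1r\sum_{a=1}^rh_{a-1}\le\frac1r\sum_{a=1}^rh_a+2\delta . \tag{5}$$

*Step 1: choice of $B$.* Consider pairs $(B,\zeta)$, where $B\subset A$ has positive probability and $\zeta=(\zeta_1,\dots,\zeta_r)$ consists of deterministic vectors. Call the pair *admissible* if, for every $a$, the values of $h_a-\langle m,\zeta_a\rangle$ on $B$ lie in an interval of length $\delta$. Set $\lambda=\delta^{-1}\sqrt{r/R}$ and $\nu=\delta^{-1}\sqrt{R/r}$, and define
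$$\Phi(B,\zeta)=\log\frac{\mathbb P(B)}{\mathbb P(A)}-\lambda\operatorname{Var}_B(m)-\nu\sum_{a=1}^r\Big(\operatorname{Var}_B(z_a)+\mathbb E_B|z_a-\zeta_a|^2\Big)\le0 .$$

Partition $A$ according to the sequence $(\lfloor h_a/\delta\rfloor)_{a\in[r]}$. This sequence is nonincreasing with entries in $\{-r,\dots,r\}$, so there are at most $\binom{3r}{r}\le e^{2r}$ cells. Each cell of positive probability is admissible with $\zeta=0$. The probability-weighted average of $\Phi$ over the cells is at least $-2r-\lambda R-2\nu r$.

Fix an admissible $(B,\zeta)$ whose value is within $1$ of the supremum over admissible pairs. Since $\lambda R=\nu r=\sqrt{Rr}/\delta$, inequality (3) follows. From now on, a bar denotes $\mathbb E_B$.

For a countable partition $(B_l)$ of $B$ with conditional probabilities $p_l$, put
$$H=-\sum_lp_l\log p_l,\qquad W(y)=\sum_lp_l|\mathbb E_{B_l}y-\bar y|^2 .$$
Each $(B_l,\zeta)$ is admissible. Averaging $\Phi(B_l,\zeta)$ and using the law of total variance gives, for every $a$,
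$$\lambda W(m)+\nu W(z_a)\le H+1. \tag{6}$$
Suppose that the cells also remain admissible when $\zeta_a$ is replaced by $\bar z_a$. This replacement raises the average of $\Phi$ by $\nu|\bar z_a-\zeta_a|^2$, so in that case
$$\lambda W(m)+\nu|\bar z_a-\zeta_a|^2\le H+1 . \tag{7}$$
We combine these with the inequality $\lambda\alpha^2+\nu\beta^2\ge2\alpha\beta/\delta$.

Fix $a$ and put $g=h_a-\langle m,\bar z_a\rangle$. By (5), it suffices to prove
$$\bar g\le6\delta+5\sqrt{\eta/\mathbb P(B)}. \tag{8}$$

*Step 2: $g$ is nearly constant on $B$.* Let $\omega=\sqrt{\operatorname{Var}_B(g)}$. Partition $B$ according to the integer $Y=\lfloor(g-\bar g)/\delta+1/2\rfloor$. Then (7) applies. Gibbs' inequality with the distribution $\frac132^{-|y|}$ on $\mathbb Z$ gives
$$H\le\log3+(\log2)\,\mathbb E_B|Y|\le1.45+0.7\,\omega/\delta .$$

The variance of $g$ in each cell is at most $\delta^2/4$, so $\sqrt{W(g)}\ge\omega-\delta/2$. On the other hand,
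$$g=(h_a-\langle m,\zeta_a\rangle)-\langle m,\bar z_a-\zeta_a\rangle,$$
so admissibility gives $\sqrt{W(g)}\le\delta/2+|\bar z_a-\zeta_a|\sqrt{W(m)}$. By (7),
$$2(\omega/\delta-1)\le2.45+0.7\,\omega/\delta .$$
Therefore $\omega\le4\delta$.

*Step 3: use of the order.* Take a new partition $B_1,B_2,\dots$ of $B$, with $p_l=2^{-l}$, in nondecreasing order of $t_a$. This is possible because the space is nonatomic. There are then indices $\tau_l$ such that $t_a\le\tau_l$ on $B_l$ and $t_a\ge\tau_l$ on $B_{l+1}$. Put $m^l=\mathbb E_{B_l}m$ and $z^l=\mathbb E_{B_l}z_a$.

For $i\le\tau_l$, we have $h_a\le s_i$ on $B_{l+1}$. Hence
$$\mathbb E_{B_{l+1}}[h_a-\langle m,x_i\rangle]\le\min\Big\{2,\frac{\eta}{\mathbb P(B_{l+1})}\Big\}\le2^{1+l/2}\sqrt{\eta/\mathbb P(B)} ,$$
where the minimum is bounded by the geometric mean. The vector $z^l$ is a convex combination of the $x_i$ with $i\le\tau_l$. So the same bound holds with $z^l$ in place of $x_i$, that is,
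$$\mathbb E_{B_{l+1}}g-\langle m^{l+1},z^l-\bar z_a\rangle\le2^{1+l/2}\sqrt{\eta/\mathbb P(B)} .$$

Multiply by $p_l=2p_{l+1}$ and sum over $l\ge1$. Since $\sum_lp_l(z^l-\bar z_a)=0$ and $2\sum_{l\ge1}2^{-l/2}<5$,
$$\mathbb E_{B\setminus B_1}g\le\sum_{l\ge1}p_l\langle m^{l+1}-\bar m,z^l-\bar z_a\rangle+5\sqrt{\eta/\mathbb P(B)} .$$
By Cauchy–Schwarz, the sum is at most $\sqrt{2W(m)W(z_a)}$. This partition has $H=2\log2$, so (6) bounds that quantity by $2\delta$. Finally, $B\setminus B_1$ has conditional probability $1/2$, which gives $\mathbb E_{B\setminus B_1}g\ge\bar g-\omega\ge\bar g-4\delta$. This proves (8). ∎

Fix $\varepsilon\in(0,1)$. A *certificate* is a triple $(m,s,u)$, with $s$ consistent and $u\in\Delta$, such that
$$\max_i|s_i|\le|m|\le1,\qquad s^\top u=|m|^2,\qquad |m|^{3/2}\ge|x(u)|^{3/2}+\varepsilon .$$

**Lemma 2.** *There is a numerical constant $C_1$ such that, for every finitely supported distribution on certificates, the quantity $\eta$ of Lemma 1 is at least $e^{-C_1/\varepsilon}$.*

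*Proof.* Realize the distribution on a nonatomic space. Every certificate has $|m|\ge\varepsilon$. So there is a number $c\in[\varepsilon,1]$, a power of $1/2$, for which the event $A_0=\{c/2<|m|\le c\}$ has probability at least $\varepsilon/2$. On $A_0$,
$$|m|^2-|x(u)|^2\ge|m|^{1/2}\big(|m|^{3/2}-|x(u)|^{3/2}\big)\ge\gamma:=\varepsilon\sqrt{c/2}.$$
In particular, $\gamma\le c^2$. For every $B\subset A_0$, the left side of (4) is at least
$$\mathbb E_B|m|^2-\tfrac12|\mathbb E_Bm|^2-\tfrac12\mathbb E_B|x(u)|^2\ge\tfrac12\big(\operatorname{Var}_B(m)+\gamma\big). \tag{9}$$

Put $\delta_j=c2^{-j}$. We construct nested events with $\operatorname{Var}_{A_j}(m)\le18\delta_j$. The bound holds for $j=0$. Given it for $j-1$, apply Lemma 1 to $A_{j-1}$ with $r=2^j$ and $R=36\delta_j$. By (3), (4) and (9), we obtain $A_j\subset A_{j-1}$ with
$$\log\frac{\mathbb P(A_{j-1})}{\mathbb P(A_j)}\le\frac{21\cdot2^j}{\sqrt c},\qquad \operatorname{Var}_{A_j}(m)+\gamma\le16\delta_j+10\sqrt{\eta/\mathbb P(A_j)} .$$
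If $25\eta\le\delta_j^2\,\mathbb P(A_j)$, the last expression is at most $18\delta_j$, and the construction continues.

Let $J$ be the least integer with $18\delta_J<\gamma$. Then $J\ge1$ and $\delta_J\ge\gamma/36$. The construction cannot continue past $J$, so $25\eta>\delta_j^2\,\mathbb P(A_j)$ for some $j\le J$. For this $j$,
$$\delta_j\ge\frac{\varepsilon^{3/2}}{51},\qquad \log\frac{\mathbb P(A_0)}{\mathbb P(A_j)}\le\frac{42\cdot2^J}{\sqrt c}\le\frac{1512\sqrt c}{\gamma}\le\frac{2200}{\varepsilon}.$$
Hence $\eta\ge\varepsilon^4e^{-2200/\varepsilon}/(50\cdot51^2)$, which proves the lemma. ∎

*Proof of Theorem 1.* We first find a small set $S\ni1$ with the following property:
$$\text{for every certificate, some }j\in S\text{ has }s_j>\langle m,x_j\rangle. \tag{10}$$
If there are no certificates, take $S=\{1\}$. Otherwise put $\eta_0=e^{-C_1/\varepsilon}$, and associate to each certificate the vector $f\in\mathbb R^d$ with $f_i=(s_i-\langle m,x_i\rangle)_+$.

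By Lemma 2, the convex hull of these vectors is disjoint from the open convex set $\{y:y_i<\eta_0\text{ for all }i\}$. A separating functional must have nonnegative coefficients. Normalizing it gives $\pi\in\Delta$ with $\pi^\top f\ge\eta_0$ for every certificate.

Draw $i_1,\dots,i_n$ independently from $\pi$, and let $\xi_1,\dots,\xi_n$ be independent random signs. Symmetrization and the contraction inequality for the 1-Lipschitz map $t\mapsto t_+$ each cost a factor $2$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). They give
$$\mathbb E\sup_f\Big|\pi^\top f-\frac1n\sum_kf_{i_k}\Big|\le\frac4n\,\mathbb E\sup_s\Big|\sum_k\xi_ks_{i_k}\Big|+\frac4n\,\mathbb E\Big|\sum_k\xi_kx_{i_k}\Big| ,$$
where $s$ ranges over consistent vectors in $[-1,1]^d$.

The last expectation is at most $\sqrt n$. For the other, condition on the sample and sort it. Summation by parts bounds the supremum by three times the largest absolute partial sum of the signs. By Doob's inequality, its expectation is at most $6\sqrt n$. So the right side is at most $28/\sqrt n$.

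Take $n=\lfloor(28/\eta_0)^2\rfloor+1$. Some sample then has $\sum_kf_{i_k}>0$ for every certificate. Together with asset 1, it forms a set $S$ satisfying (10), and $|S|\le e^{C/\varepsilon}$ for a numerical constant $C$.

Now let $u\in\Delta$, and consider the compact convex set
$$Z=\sum_{i=1}^du_i\operatorname{conv}\{x_j:j\in S,\ j\le i\}.$$
Each point of $Z$ equals $x(v)$ for some $v\in\Delta_S$ with $v\succeq u$, because mass moves only to smaller indices. Let $m$ be the point of $Z$ of least norm, and put
$$s_i=\min\{\langle m,x_j\rangle:j\in S,\ j\le i\}.$$
Then $s$ is consistent, $|s_i|\le|m|\le1$, and $s^\top u=\min_{z\in Z}\langle m,z\rangle=|m|^2$. Also $s_j\le\langle m,x_j\rangle$ for all $j\in S$. By (10), $(m,s,u)$ is not a certificate. Hence $|m|^{3/2}<\|u\|^{3/2}+\varepsilon$.

It remains to take $\varepsilon=C/\log K$. If this number is at least $1$, then $S=\{1\}$ satisfies (1) trivially. ∎

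### A.2. Proof of Theorem 2

Put
$$T=\log_2(2K),\quad b'=\max\{b,T^{-2/3}\},\quad D=\lceil b'^{-1/2}\rceil,\quad p=\lceil4T/D\rceil,\quad r=2p .$$
Since $b'<1$ and $Tb'^{3/2}\ge1$, we have
$$D\ge2,\qquad b'D^2\le4,\qquad 4/b'\le r\le10T\sqrt{b'} . \tag{11}$$

*A code.* Fix a word in $\{0,\dots,2^D-1\}^p$. The fraction of words that agree with it in at least $3p/4$ positions is at most $2^p2^{-3Dp/4}\le2^{-Dp/4}$. Greedy selection therefore gives at least $2^{Dp/4}\ge2K$ words, any two of which differ in more than $p/4$ positions.

Extend each word $t$ to length $r$ by setting $t_{p+a}=2^D-1-t_a$, and call the resulting set $\mathcal C$. For distinct $t,t'\in\mathcal C$,
$$\phi(t,t'):=\frac1r\,\#\{a:t'_a>t_a\}\ge\frac18 .$$

*Comparison vectors.* Take orthonormal vectors $e_0$ and $e_{a,\omega}$, where $a\in[r]$ and $\omega$ is a binary string of length less than $D$. Let $\alpha_a(t)$ be the sum of the $e_{a,\omega}$ for which $\omega0$ is a prefix of the $D$-digit binary expansion of $t_a$. Define $\beta_a(t)$ in the same way with $\omega1$. Both vectors have squared norm at most $D$, and $\langle\alpha_a(t),\beta_a(t')\rangle=1_{\{t'_a>t_a\}}$. Put
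$$y_a(t)=\frac1{\sqrt D}\Big(\frac1r\sum_{a'=1}^r\beta_{a'}(t)-\beta_a(t)\Big),\qquad M(t)=\frac1{\sqrt{rD}}\sum_{a=1}^r\alpha_a(t).$$
Then $|y_a(t)|\le1$, $|M(t)|\le1$, $\sum_ay_a(t)=0$, and
$$\langle M(t),y_a(t')\rangle=\frac{\phi(t,t')-1_{\{t'_a>t_a\}}}{D\sqrt r}. \tag{12}$$

*The market.* Let $b_a=b+(r+1-2a)/(8r)$. These numbers have average $b$ and decrease in steps of $1/(4r)$. For each $(a,t)\in[r]\times\mathcal C$, create $N$ assets of type $(a,t)$. The vector of such an asset is
$$b_ae_0+\tfrac14y_a(t)$$
plus a component in its own new orthogonal direction that brings the norm to $1$. This component is nonzero because $b_a^2+1/16<1$, so the correlation matrix is nonsingular. Rank the assets by increasing $a$ and then by increasing $t_a$, breaking ties arbitrarily.

*The scores.* Let $|S|\le K$. Some $t\in\mathcal C$ occurs in the type of no asset of $S$. Put $g=2^{-13}/r$ and $\theta=2^{-8}D/\sqrt r$. Give each asset of type $(a,t')$ the score
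$$b_a+g-8g\,1_{\{t'_a>t_a\}} .$$
The resulting vector $s$ is consistent because $8g<1/(4r)$.

By (12), an asset $j\in S$ of type $(a,t')$ satisfies
$$\langle e_0+\theta M(t),x_j\rangle=b_a+8g\big(\phi(t,t')-1_{\{t'_a>t_a\}}\big)\ge s_j .$$
Hence $s^\top v\le\sqrt{1+\theta^2}\,\|v\|$ for $v\in\Delta_S$. By (11), $(b+g)\theta^2/2\le b'\theta^2\le g/2$. Using $(1+\theta^2)^{-1/2}\ge1-\theta^2/2$, we obtain
$$\|v\|\ge\frac{b+g/2}{b+g}\,s^\top v\qquad\text{for all }v\in\Delta_S . \tag{13}$$

Let $u$ be uniform on the assets of types $(a,t)$, $a\in[r]$. Then $s^\top u=b+g$ and $b^2\le\|u\|^2\le b^2+1/N$. Choose $N$, independently of $S$, so that $\|u\|\le b+\min\{\kappa,g/4\}$.

*Part 1.* If $v\in\Delta_S$ and $v\succeq u$, then (13) gives $\|v\|\ge b+g/2$. Therefore
$$\|v\|^{3/2}-\|u\|^{3/2}\ge\frac g4\sqrt{b+g/2}.$$
By (11), $g\ge c_1/(T\sqrt{b'})$ with $c_1=2^{-13}/10$. If $b'=b$, the right side is at least $c_1/(4T)$. If $b'=T^{-2/3}$, it is at least $c_1^{3/2}/(6T)$. Since $T\le2\log_2K$, the claim follows.

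*Part 2.* Take $b=1/2$. All correlations are at least $(3/8)^2-1/16>0$, and all scores lie in $[1/3,2/3]$. The volatilities $\sigma_i=2/(3s_i)$ are nondecreasing and lie in $[1,2]$. The fully invested portfolio with risk weights $v$ has variance $\frac49\|v\|^2/(s^\top v)^2$. By (13),
$$V(S)-V([d])\ge\frac49\cdot\frac{(b+g/2)^2-(b+g/4)^2}{(b+g)^2}\ge\frac g9\ge\frac{c_1}{9T}. \qquad∎$$

### A.3. Proof of Theorem 3

We first extract nearly uncorrelated assets from any competing set.

**Lemma 3.** *Let $\boldsymbol\rho$ and $s$ have nonnegative entries. Every set $T^*$ has a subset $T$ on which $s>0$, such that $\sum_{i\in T}s_i^2\ge\frac12\operatorname{SR}(T^*)^2$ and $|x(w)|^2\le2|w|^2$ for all $w$ supported on $T$.*

*Proof.* Discarding assets with zero score does not change $F:=\operatorname{SR}(T^*)^2$, so assume that there are none. Let $w$ maximize $2s^\top w-|x(w)|^2$ over $w\ge0$ supported on $T^*$. Then $s^\top w=|x(w)|^2=F$. Also $(\boldsymbol\rho w)_i=s_i$ whenever $w_i>0$, so $w_i\le s_i$. Define
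$$\Psi(T)=3\sum_{i\in T}s_i^2-\Big|\sum_{i\in T}s_ix_i\Big|^2 .$$
Including each $i\in T^*$ independently with probability $w_i/s_i$ gives $\mathbb E\Psi\ge3F-2F=F$.

Let $T\subset T^*$ maximize $\Psi$. Then $F\le\Psi(T)\le2\sum_{i\in T}s_i^2$. Comparing $T$ with $T\setminus\{i\}$ gives $\sum_{j\in T}\rho_{ij}s_j\le2s_i$ for each $i\in T$. By the Schur test, the submatrix of $\boldsymbol\rho$ indexed by $T$ has operator norm at most $2$. ∎

*Proof of part 1.* Let $L=\lfloor\log_{12}K\rfloor$, $n_0=1$, and $n_l=12^l/4$ for $l\ge1$. For a nonempty set $U$, put $z(U)=|U|^{-1/2}\sum_{i\in U}x_i$.

*Construction of $S$.* We build a tree whose nodes carry vectors. The root is at level $L$ and carries $0$. At a node of level $l$ carrying $q$, call $U$ *eligible* if
$$|U|=n_l,\qquad|z(U)|^2\le2,\qquad\langle q,z(U)\rangle\le60 .$$
If eligible sets exist, the node selects one whose largest index is as small as possible. If $l\ge1$, the node has children at level $l-1$ carrying $\theta q$ for $\theta\in\{\frac12,1,2\}$. If it selected $U$, it also has children carrying $\theta(q+z(U))$ for the same values of $\theta$.

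Let $S$ be the union of the selected sets. It does not depend on $s$, and
$$|S|\le\sum_{l=0}^L6^{L-l}n_l=\tfrac12(6^L+12^L)\le K .$$

*The competitor.* Fix a consistent $s\ge0$ and a set $T^*$ with $|T^*|\le K$ and $F=\operatorname{SR}(T^*)^2>0$. Let $T=\{i_1<\dots<i_n\}$ be given by Lemma 3. Call a level $l$ *active* if $12^l\le n$. For active $l$, put
$$T_l=\{i_k:12^l-n_l<k\le12^l\},\qquad t_l=i_{12^l},\qquad a_l=\sqrt{n_l}\,s_{t_l}.$$
Put $a_l=0$ for the other levels. The sets $T_l$ are disjoint. With $A=\sum_la_l^2$, monotonicity of $s$ gives
$$\frac F2\le\sum_{i\in T}s_i^2\le\sum_{l\text{ active}}11\cdot12^ls_{t_l}^2\le44A . \tag{14}$$

Round each nonzero $a_l$ up to an integer power of two, denoted $\tilde a_l$, and leave zeros unchanged. Put $y_l=\max_k2^{-|l-k|}\tilde a_k$. Then $y_l\ge a_l$, consecutive ratios of the $y_l$ lie in $\{\frac12,1,2\}$, and $\sum_ly_l^2\le\frac53\cdot4A\le7A$.

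*A path in the tree.* Descend from the root while accepting some of the levels. On reaching level $l$, let $P_l$ be the sum of $y_kz(U_k)$ over accepted $k>l$, where $U_k$ is the set selected at level $k$. We keep the invariant that the current node carries $P_l/y_l$. Accept $l$ if it is active and the node selects a set $U_l$ with $\max U_l\le t_l$. Whether or not $l\ge1$ is accepted, one of the children preserves the invariant.

Let $P$ be the final sum. Each accepted level adds at most $122y_l^2$ to the squared norm, so $|P|^2\le854A$.

If an active level $l$ is rejected, then $T_l$ was not eligible. It meets the first two conditions by Lemma 3, so it violates the third. Since correlations are nonnegative,
$$\langle P,z(T_l)\rangle\ge\langle P_l,z(T_l)\rangle>60y_l .$$
Let $Q$ be the sum of $y_l^2$ over rejected active levels. Multiply the last inequality by $y_l$ and sum over those levels. By Lemma 3, $60Q\le|P|\sqrt{2Q}$. Hence $Q\le1708A/3600\le A/2$.

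The vector $P$ represents a long-only position on $S$. Its total score is at least
$$\sum_{l\text{ accepted}}y_la_l\ge A-Q\ge A/2 .$$
Together with (14), this gives
$$\operatorname{SR}(S)^2\ge\frac{A}{4\cdot854}\ge\frac{F}{88\cdot3416}\ge\frac F{550^2}. \qquad∎$$

*Proof of part 2.* The operation count is immediate. Let $1=j_1<\dots<j_n$ be the assets kept by SCAN, and put $q_k=x_{j_1}+\dots+x_{j_k}$. The acceptance test gives $|q_k|^2\le3k$, and therefore
$$\operatorname{SR}(S)^2\ge ks_{j_k}^2/3\qquad(k\le n). \tag{15}$$

For each power of two $k\le n$, put $I_k=\{i:j_k\le i<j_{2k}\}$, with $j_{2k}=d+1$ if $2k>n$. These sets partition $[d]$, and there are at most $\log_2(2K)$ of them. We claim that, for $|T|\le K$,
$$\operatorname{SR}(T\cap I_k)^2\le6ks_{j_k}^2 . \tag{16}$$

If $K<2k$, this follows from Cauchy–Schwarz and the bound $|x(w)|\ge|w|$ for $w\ge0$. Otherwise let $k'=\min\{2k-1,n\}<K$. Every $i\in I_k$ either was kept or failed the correlation test. In both cases $\langle q_{k'},x_i\rangle\ge1$. For $w\ge0$ supported on $I_k$, we get
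$$s^\top w\le s_{j_k}\langle q_{k'},x(w)\rangle\le s_{j_k}\sqrt{6k}\,|x(w)|,$$
which proves (16).

Finally, split any $w\ge0$ supported on $T$ into its restrictions $w^k$ to the sets $I_k$. Nonnegative correlations give $\sum_k|x(w^k)|^2\le|x(w)|^2$. By Cauchy–Schwarz, $\operatorname{SR}(T)^2\le\sum_k\operatorname{SR}(T\cap I_k)^2$. Combining this with (15) and (16) finishes the proof. ∎

### A.4. Proof of Theorem 4

Put $\beta=\eta/4$ and $r=\lceil\beta^{-2}\log(kK^2/\beta^2)\rceil$. Index the assets by $(\mathbb Z/k\mathbb Z)^r$, so that $d=k^r$. Let $\rho_{ij}$ be the fraction of coordinates in which $i$ and $j$ agree. This is an average of $r$ correlation matrices with entries in $\{0,1\}$, so it is a correlation matrix with nonnegative entries.

Draw assets $o$ and $o'$ independently and uniformly. Define
$$U=\{i:\rho_{io}\ge1-\beta\},\qquad T=\{o'+(j,\dots,j):j\in\mathbb Z/k\mathbb Z\}.$$
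Assign the score $1$ on $U$, the score $1-\beta$ on $T\setminus U$, and the score $\beta/\sqrt K$ elsewhere. The assets in $T$ are uncorrelated, so $\operatorname{SR}(T)\ge(1-\beta)\sqrt k$.

Fix a partition with at most $K$ clusters. Call a cluster $G$ *large* if $|G|/d\ge\beta/(kK)$. Each element of $T$ is uniformly distributed. Hence, with probability at least $1-\beta$, all of them lie in large clusters.

Let $f$ be the Hamming distance from $o$ to a cluster $G$. By McDiarmid's inequality (1989), each one-sided deviation of $f$ from its mean by at least $t$ has probability at most $e^{-2t^2/r}$. Applying it to both tails gives
$$\frac{|G|}d\,\mathbb P(f\ge\beta r)\le\exp\Big(-\frac2r\big[(\mathbb Ef)^2+(\beta r-\mathbb Ef)_+^2\big]\Big)\le e^{-\beta^2r}.$$
By a union bound and the choice of $r$, every large cluster meets $U$ with probability at least $1-\beta$.

When both events occur, no leader set $S$ meets $T\setminus U$. For $u\in\Delta_S$, nonnegative correlations give
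$$\|u\|\ge\langle x_o,x(u)\rangle\ge(1-\beta)\sum_{i\in U}u_i,\qquad \|u\|\ge|u|\ge\frac1{\sqrt K}.$$
It follows that
$$\operatorname{SR}(S)\le\frac1{1-\beta}+\beta\le1+\eta .$$
This holds with probability at least $1-2\beta$ for each fixed partition. Averaging over the random partition, we find one pair $(o,o')$ for which it holds with probability at least $1-2\beta\ge1-\eta$. ∎
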